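# Truthful Payments for Maximum Vectors: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In the strategic *Maximum Vectors problem*, each agent privately holds a positive $k$-dimensional vector, and a mechanism selects and charges the agents whose reports are nondominated. Angel and Bampis gave an individually rational mechanism that is equilibria truthful when the agents' values are distinct in every coordinate. Their main theorem says that, among nonnegative and individually rational payments, only theirs achieve this on such instances. We give a short, self-contained proof of both results. The proof of uniqueness applies one elementary perturbation twice. It needs no case analysis on the position of a payment and no limit argument.

## 1 Introduction

When the input of an algorithm is held by selfish agents, the designer must make it worthwhile for them to reveal it. This is the subject of *Algorithmic Mechanism Design* [Nisan and Ronen, 1999].

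The basic example is the selection of the largest of $n$ numbers, which Vickrey [1961] solves by charging the winner the second highest bid. It is easy to see why this price is forced. A lower price would attract an agent who ought to lose. A higher price could be avoided by bidding just above the second highest bid.

In the *Maximum Vectors problem*, values, payments and utilities are vectors, and every agent with a nondominated bid wins. The second price becomes a finite set of *reference points*. The first half of the argument above survives, but the second does not apply directly: a lower bid may lead to a payment that is incomparable with the old one. We show that this difficulty can be handled with one well chosen bid for each reference point.

*Previous works.* The problem is due to Angel and Bampis [2019]. They show that equilibria truthfulness is impossible in general, and that charging reference points achieves it when values are distinct in every coordinate. Their Theorem 3 states that no other payments do so. Its proof, the only one we know of, treats five cases and rests on seven lemmas (their Lemmas 4–10), one of which extracts subsequences from infinite sequences of payments.

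In multiobjective optimization, reference points are called *local upper bounds*. Their existence and uniqueness are studied by Klamroth, Lacour and Vanderpooten [2015] and by Eichfelder and Hoff [2026]. Those works do not concern incentives. Our argument ends in a uniqueness statement of a similar kind, but uses none of their results.

*Our contribution.* We reprove Theorems 1–3 of Angel and Bampis in their setting: positive values, nonnegative and individually rational payments, and truthfulness on instances with distinct values. Instead of excluding the wrong positions of a payment one by one, we show that *every reference point is actually charged to some bid*. This rules out all overpayments at once.

Several ingredients are borrowed. Studying the menu of available payments is the usual taxation principle (see [Nisan, 2007]). Lemma 1 uses the expansion behind Proposition 5 of Angel and Bampis. The incomparability of payments is their Lemma 4, and testing a value slightly above a payment is the idea of their first two cases. Their last case and their Lemma 10 use bids near a reference point, and group payments by the coordinates they share with it. What we add is the reorganization above, and the use of finitely many representatives in place of sequences. Everything we need is proved below.

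## 2 Problem definition

For $x,y\in\mathbb R^k$ we write

- $x\succeq y$ if $x^j\ge y^j$ for all $j$;
- $x\succ y$ ($x$ *dominates* $y$) if $x\succeq y$ and $x\ne y$;
- $x\gg y$ if $x^j>y^j$ for all $j$.

An *antichain* is a set in which no vector dominates another. The set of nondominated vectors of a set $F$ is denoted by $MAX(F)$.

Values and bids are vectors $\gg\vec 0$, and payments are vectors $\succeq\vec 0$. A *Pareto mechanism* selects the agents whose bids are nondominated. As in the mechanism of Angel and Bampis, identical bids are discarded. Remark 1 shows that this convention plays no role in the main theorem.

All our statements concern one agent at a time. We therefore fix an agent and the finite set $S$ of the other agents' bids. Her bid $b$ *wins* if no $s\in S$ satisfies $s\succeq b$, and *loses* otherwise. A *payment rule* $\pi$ assigns a payment $\pi(b)\succeq\vec 0$ to every winning bid. With value $v$ and bid $b$, her utility is

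$$
u(v,b)=\begin{cases}v-\pi(b)&\text{if } b \text{ wins},\\ \vec 0&\text{if } b \text{ loses}.\end{cases}
$$

## 3 Preliminaries

**Definition 1 (multiobjective individual rationality).** The rule $\pi$ satisfies *MIR* if $b\succeq\pi(b)$ for every winning bid $b$.

**Definition 2 (truthfulness at a value).** The rule $\pi$ is *truthful at $v$* if no bid $b$ gives $u(v,b)\succ u(v,v)$.

An instance has the *DV property* (distinct values) if no two agents' values agree in any coordinate. Accordingly, we call $v\gg\vec 0$ *untied* if $v^j\neq s^j$ for all $s\in S$ and all $j$.

A mechanism is *equilibria truthful* if no agent gains by lying when the others are honest. On DV instances, this means that each agent's rule is truthful at every untied value, where $S$ is the set of the others' true values.

**Definition 3 (reference points).** The set $\mathcal T=\mathcal T(S)$ is a smallest set of nonnegative vectors such that, for every bid $b$,

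$$
b\text{ wins}\iff b\gg t\ \text{ for some }t\in\mathcal T. \tag{1}
$$

Angel and Bampis impose (1) only for $b\notin MAX(S)$, which is equivalent. Indeed, a bid $s\in MAX(S)$ loses, and if we had $s\gg t$, then $(s+t)/2$ would be a bid outside $MAX(S)$ violating (1). The set $\mathcal T$ is known to be unique, but we do not need this.

**Lemma 1.** *The set $\mathcal T$ exists and is a finite antichain.*

*Proof.* A bid $b$ wins iff there is a map $c:S\to\{1,\dots,k\}$ with $b^{c(s)}>s^{c(s)}$ for all $s\in S$. For a given $c$, this condition says that $b\gg t_c$, where
$$t_c^j=\max\big(\{0\}\cup\{s^j: c(s)=j\}\big).$$
So the finite set of all $t_c$ satisfies (1). A smallest set satisfying (1) is an antichain, since a member that dominates another could be deleted. $\square$

The next lemma provides a value "just above" a given point.

**Lemma 2.** *Let $x\succeq\vec 0$ and let $F\subset\mathbb R^k$ be finite. There is an untied $v\gg x$ such that, for all $f\in F$ and all $j$,*
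$$f^j>x^j\ \Longrightarrow\ f^j>v^j .$$
*In particular, if $f\in F$ and $v\succeq f$, then $x\succeq f$.*

*Proof.* Take $v=x+(\varepsilon,\dots,\varepsilon)$, where $\varepsilon>0$ is smaller than every positive difference $f^j-x^j$ with $f\in F\cup S$. $\square$

## 4 The Pareto mechanism and its payments

The mechanism $\mathcal M$ of Angel and Bampis charges a winning bid $b$ an arbitrary element of

$$PAY(b)=\{t\in\mathcal T: b\succeq t\}.$$

This set is nonempty by (1), and MIR holds by construction.

**Theorem 1.** *Every payment rule of $\mathcal M$ is truthful at every value that is winning or untied. In particular, $\mathcal M$ is equilibria truthful on DV instances.*

*Proof.* Suppose that $v$ wins. A losing bid is no improvement, because $u(v,v)\succeq\vec 0$. Neither is another winning bid, because $\mathcal T$ is an antichain.

Suppose that $v$ loses and is untied, so that $s\gg v$ for some $s\in S$. A profitable bid would be charged some $t\in\mathcal T$ with $v\succ t$. Then $s\gg t$, so $s$ would be a winning bid by (1). This is impossible since $s\in S$. $\square$

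We now prove the main theorem: $\mathcal M$ gives all the equilibria truthful payments.

**Theorem 2.** *Let $\pi$ be a nonnegative payment rule that satisfies MIR and is truthful at every untied value. Then $\pi(b)\in PAY(b)$ for every winning $b$ at which $\pi$ is truthful, and in particular for every untied winning $b$.*

*Proof.* Consider the menu
$$A=\{\pi(b): b\text{ wins and }\pi\text{ is truthful at }b\}.$$
It is an antichain: if $\pi(b)\succ\pi(b')$, an agent with value $b$ gains by bidding $b'$. We show that $A=\mathcal T$, which together with MIR proves the theorem.

*Step 1: every $p\in A$ satisfies $p\succeq t$ for some $t\in\mathcal T$.*

Take $v$ from Lemma 2 with $x=p$ and $F=\mathcal T$. An agent with value $v$ can obtain the utility $v-p\gg\vec 0$. Since $\pi$ is truthful at $v$, the bid $v$ must win. By (1), $v\gg t$ for some $t\in\mathcal T$, and so $p\succeq t$ by the choice of $v$.

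*Step 2: every $t\in\mathcal T$ belongs to $A$.*

For $p\in A$ with $p\succeq t$, let $J(p)=\{j:p^j>t^j\}$. At most $2^k$ sets arise in this way. Choose one representative $p$ for each, and let $R$ be the set of representatives.

Take $v$ from Lemma 2 with $x=t$ and $F=\mathcal T\cup R$. It is untied and wins by (1), so $q=\pi(v)$ belongs to $A$. By MIR and Step 1, $v\succeq q\succeq t'$ for some $t'\in\mathcal T$. The choice of $v$ gives $t\succeq t'$, and hence $t'=t$ because $\mathcal T$ is an antichain.

Thus $q\succeq t$, and $q$ has a representative $r\in R$ with $J(r)=J(q)$. By the choice of $v$,

$$
r^j>v^j\ge q^j\quad\text{for }j\in J(q),\qquad\qquad r^j=t^j=q^j\quad\text{for }j\notin J(q).
$$

Since $A$ is an antichain, $r$ does not dominate $q$. So $J(q)$ is empty, that is, $t=q\in A$.

Finally, let $p\in A$. Step 1 gives $t\in\mathcal T$ with $p\succeq t$, and Step 2 puts $t$ in the antichain $A$. Hence $p=t$. $\square$

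Theorems 1 and 2 combine into an exact description of $\mathcal M$.

**Corollary 1.** *A nonnegative payment rule satisfying MIR is a rule of $\mathcal M$ if and only if it is truthful at every value that is winning or untied.*

**Remark 1 (the original statement).** Theorem 2 contains Theorem 3 of Angel and Bampis. It holds for every $k$ and every finite $S$. On any domain of values that includes the untied ones, it forces the payment of every winning value in the domain. Its proof applies (1) only to untied bids, so it is unchanged if a bid equal to a member of $MAX(S)$ is selected instead of being discarded.

**Remark 2 (the hypotheses).** The original proof also uses nonnegativity of payments (in Lemmas 7–9) and truthfulness at the bid $b$ under consideration (in Lemma 4 and Case 3). Neither can be dropped.

- If $S=\emptyset$, then $\mathcal T=\{\vec 0\}$, yet any constant negative payment satisfies MIR and is truthful at every value.
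- If $S=\{(1,1)\}$, then $\mathcal T=\{(1,0),(0,1)\}$. Modify a rule of $\mathcal M$ by charging $(2,1)$ to the tied bid $(2,1)$. For an agent with an untied value, this only makes one lie more expensive. The rule therefore remains truthful at every untied value, although $(2,1)\notin\mathcal T$.

## References

[Angel and Bampis, 2019] E. Angel and E. Bampis. Mechanism design for maximum vectors. arXiv:1903.09843, 2019.

[Eichfelder and Hoff, 2026] G. Eichfelder and D. Hoff. Existence and uniqueness of local bound sets in multiobjective optimization. arXiv:2612.38536, 2026.

[Klamroth, Lacour and Vanderpooten, 2015] K. Klamroth, R. Lacour and D. Vanderpooten. On the representation of the search region in multi-objective optimization. *European Journal of Operational Research*, 2015. arXiv:1502.06111.

[Nisan, 2007] N. Nisan. Introduction to mechanism design (for computer scientists). In *Algorithmic Game Theory*, chapter 9, pages 209–241. Cambridge University Press, 2007.

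[Nisan and Ronen, 1999] N. Nisan and A. Ronen. Algorithmic mechanism design. In *STOC*, pages 129–140, 1999.

[Vickrey, 1961] W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance*, 16(1):8–37, 1961.
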